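# Sharp parameter conditions for the virtual control regularization of semilinear elliptic problems with state and control constraints

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49K20, 49K40, 49M29.

*Key words and phrases.* Optimal control, state constraints, virtual control, non-unique Lagrange multipliers, error estimates, lower bounds.

**Abstract.** The virtual control regularization of a semilinear elliptic control problem in dimension $N\in\{2,3\}$ has two effective parameters: the weight $a$ of the virtual control in the state constraint and its weight $b$ in the state equation. For a Lipschitz state bound, under a linearized Slater condition and a second order condition on the critical cone, we prove that the control error is $O(a^{1/(N+1)})+o(b)$. For every parameter rule, linear-quadratic examples show that no single rate of smaller order than $a^{1/(N+1)}+b$ is valid for all such problems. Multipliers are not assumed to be unique. The regularized dual variables converge for all problems of this class if and only if $b/a^{1/(N+1)}\to\infty$, and their limit is then the multiplier whose adjoint state has least $L^2$-norm. No parameter rule guarantees both this convergence and the error bound $O(a^{1/(N+1)})$.

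## 1 Introduction

We are concerned with the choice of regularization parameters for the problem

$$
\left.\begin{aligned}
&\min\ J(y,u):=\tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac\nu2\|u\|^2_{L^2(\Omega)}\\
&Ay+d(x,y)=u\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma,\\
&u_a\le u\le u_b\ \text{ a.e. in }\Omega,\qquad y\ge y_c\ \text{ in }\bar\Omega,
\end{aligned}\right\}\tag{P}
$$

whose data are specified in Assumption 1.1. The virtual control concept of Krumbiegel and Rösch [14], see also [5], introduces a second control $v$. It adds $\frac\psi2\|v\|_{L^2(\Omega)}^2$ to the objective and $\phi v$ to the source term, and it relaxes the state constraint to $y+\xi v\ge y_c$. Consider sequences $\psi_n,\xi_n>0$ and $\phi_n\ge0$. With $\sqrt{\psi_n}\,v$ as the new variable, the regularized problems become

$$
\left.\begin{aligned}
&\min\ J(y,u)+\tfrac12\|v\|^2_{L^2(\Omega)}\\
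&Ay+d(x,y)=u+b_nv\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma,\\
&u_a\le u\le u_b,\qquad y+a_nv\ge y_c\quad\text{a.e. in }\Omega,
\end{aligned}\right\}\tag{P$_n$}
$$

where $a_n=\xi_n/\sqrt{\psi_n}$ and $b_n=\phi_n/\sqrt{\psi_n}$. A *parameter rule* is a pair of null sequences $a_n>0$, $b_n\ge0$. We write $N$ for the dimension and set

$$\kappa_n:=a_n^{1/(N+1)}.$$

Krumbiegel, Neitzel and Rösch [12] bounded the control error by $C(a_n+b_n)^{1/(N+1)}$. Assuming a unique Lagrange multiplier for (P), they also proved that the dual variables converge and that coercivity of the Hessian of the Lagrangian passes to (P$_n$). The choice $b_n=0$ is the Moreau-Yosida regularization with penalty parameter $a_n^{-2}$, see [13]. Error bounds for that method are due to Hintermüller and Hinze [9] and to Hintermüller, Schiela and Wollner [10], who also give numerical evidence of sharpness. For an augmented Lagrange method, Karl, Neitzel and Wachsmuth [11] obtain convergent subsequences of multipliers, and they assume uniqueness when transferring second order conditions.

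The bound of [12] treats $a_n$ and $b_n$ alike and suggests that nothing is gained from $b_n>0$. We show that the two parameters act differently and that the decisive quantity is $b_n/\kappa_n$. Under a linearized Slater condition and a second order condition on the critical cone, we prove the following.

- The control error is $O(\kappa_n)+o(b_n)$ (Theorem 3.5). No single rate $o(\kappa_n+b_n)$ is valid for all problems, even linear-quadratic ones with a unique multiplier (Theorem 4.10).
- If $b_n/\kappa_n\to\infty$, the dual variables converge to the multiplier with the smallest adjoint state. Coercivity at this one multiplier passes to (P$_n$) (Theorem 3.6).
- For every other rule, each of these two conclusions fails for some problem (Theorems 4.5 and 4.6).

For example, if $a=\varepsilon$ and $b=\varepsilon^\beta$, the worst-case order in $\varepsilon$ is exactly $\min\{\beta,1/(N+1)\}$, whereas [12] gives $\min\{\beta,1\}/(N+1)$. Convergence of the dual variables is guaranteed exactly when $\beta<1/(N+1)$.

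Selection of a solution of least norm by a vanishing Tikhonov term is classical, see [1]. Here the term $b_n^2\|p\|^2$, with $p$ the adjoint state, competes with the cost $\kappa_n^2$ of spreading a point mass over a small ball. The lower bounds use two further classical tools: sweeping a point mass onto a sphere (balayage, see [15]) and Baire's theorem. They are worst-case statements. The examples depend on the rule, their state bounds are only Lipschitz, and the bad behavior occurs along subsequences.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the pairing of $\mathcal M(\bar\Omega)=C(\bar\Omega)^*$ with $C(\bar\Omega)$. Convergence and cluster points of measures are meant in the weak-$*$ sense. The open ball and the sphere of radius $r$ about the origin are $B_r$ and $\Sigma_r$. Constants $C$ are independent of $n$.

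**Assumption 1.1**

- *$\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded convex domain with $C^{1,1}$-boundary $\Gamma$. We have $y_d\in L^2(\Omega)$, $y_c\in C^{0,1}(\bar\Omega)$, and real numbers $u_a\le u_b$ and $\nu>0$.*
- *$Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic with Lipschitz coefficients, and $\partial_{n_A}$ is its conormal derivative.*
- *$d$ is measurable in $x$ and of class $C^2$ in $y$. The functions $d,d_y,d_{yy}$ are bounded at $y=0$, and $d_{yy}$ is locally Lipschitz in $y$, uniformly in $x$.*
- *$d_y\ge0$, and $d_y$ has a positive lower bound on $E\times\mathbb R$ for some $E\subset\Omega$ of positive measure.*

This is the setting of [12], except that the last bound is taken to be uniform so that the state equation is solvable for every right-hand side.

## 2 Analysis of problem (P)

### 2.1 The control-to-state operator

Let $G$ be the solution operator of the state equation, $f(u)=J(G(u),u)$, and $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$. We use the following standard facts, see [2], [8] and [12, Section 2].

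**Theorem 2.1** *The map $G:L^2(\Omega)\to H^1(\Omega)\cap C(\bar\Omega)$ is of class $C^2$ and takes weakly convergent sequences to uniformly convergent ones. It is Lipschitz from bounded sets into $H^2(\Omega)\hookrightarrow C^{0,1/2}(\bar\Omega)$, and $G(U_{ad})$ is bounded in $C^{0,1}(\bar\Omega)$.*

*The derivative $G'(w):L^2(\Omega)\to C(\bar\Omega)$ is the solution operator of the Neumann problem for $A+d_y(\cdot,G(w))$. It is compact and preserves positivity. For a measure $\mu$, the function $G'(w)^*\mu\in W^{1,s}(\Omega)$, $s<N/(N-1)$, is a weak solution of the adjoint problem with datum $\mu$. It is bounded if $\mu\in L^2(\Omega)$.*

In particular, $G'(w)^*$ is injective and maps convergent sequences of measures to strongly convergent sequences in $L^2(\Omega)$.

### 2.2 Optimality conditions and the minimal multiplier

For a feasible control $\bar u$ we put

$$\bar y=G(\bar u),\qquad S=G'(\bar u),\qquad g=\bar y-y_c,\qquad p(\mu)=S^*(\bar y-y_d-\mu).$$

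The set of Lagrange multipliers is

$$\Lambda=\{\mu\in\mathcal M(\bar\Omega):\ \mu\ge0,\ \langle\mu,g\rangle=0,\ (p(\mu)+\nu\bar u,u-\bar u)\ge0\ \ \forall u\in U_{ad}\}.$$

The functional $F_\mu(w)=\frac12\|G(w)-y_d\|^2-\langle\mu,G(w)\rangle$ has gradient $p(\mu)$ at $\bar u$, and

$$Q_\mu(h):=F_\mu''(\bar u)h^2=\int_\Omega\big(1-p(\mu)\,d_{yy}(x,\bar y)\big)(Sh)^2\,dx .$$

The critical cone $\mathcal C$ consists of all $h\in L^2(\Omega)$ with

$$h\ge0\text{ on }\{\bar u=u_a\},\quad h\le0\text{ on }\{\bar u=u_b\},\quad Sh\ge0\text{ on }\{g=0\},\quad f'(\bar u)h=0 .$$

For every $\mu$ we have

$$f'(\bar u)h=(p(\mu)+\nu\bar u,h)+\langle\mu,Sh\rangle.\tag{2.1}$$

If $\mu\in\Lambda$ and $h\in\mathcal C$, both integrands on the right are nonnegative. Hence

$$(p(\mu)+\nu\bar u)\,h=0\ \text{ a.e.},\qquad Sh=0\ \text{ on }\operatorname{supp}\mu .\tag{2.2}$$

**Assumption 2.2** *The control $\bar u$ is a strict local solution of* (P) *in $L^2(\Omega)$. There are $\hat u\in U_{ad}$ and $\gamma>0$ with $\bar y+S(\hat u-\bar u)\ge y_c+\gamma$ in $\bar\Omega$. For at least one $\bar\mu\in\Lambda$,*

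$$\nu\|h\|^2+Q_{\bar\mu}(h)>0\qquad\forall h\in\mathcal C\setminus\{0\}.\tag{2.3}$$

Condition (2.3) is of the type studied in [3]. In [12], the stronger condition

$$\nu\|h\|^2+Q_{\mu}(h)\ge\alpha\|h\|^2\qquad\forall h\in L^2(\Omega)\tag{2.4}$$

is imposed with some $\alpha>0$, and $\Lambda=\{\mu\}$ is required. If (2.4) holds for some $\mu\in\Lambda$, then $\bar u$ is a strict local solution [12, Proposition 2.9].

Assumption 2.2 is in force until the end of Section 3. By (2.1), every $\mu\in\Lambda$ satisfies $\gamma\,\mu(\bar\Omega)\le f'(\bar u)(\hat u-\bar u)$. Thus $p(\Lambda)$ is convex and compact in $L^2(\Omega)$. Its element of least norm is $p^\dagger=p(\mu^\dagger)$ for exactly one $\mu^\dagger\in\Lambda$. This *minimal multiplier* is characterized by

$$(p^\dagger,p(\mu)-p^\dagger)\ge0\qquad\forall\mu\in\Lambda.\tag{2.5}$$

The choice of $\bar\mu$ in (2.3) is immaterial. To show this we use unique continuation in the following form: a solution of a homogeneous second order elliptic equation with Lipschitz principal part and bounded lower order coefficients, on a connected open set, vanishes either identically or only on a null set. This is the strong unique continuation theorem [7], combined with the fact that density points of the zero set are zeros of infinite order, cf. [6].

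**Lemma 2.3** *If $h\in\mathcal C$, then $Q_\mu(h)$ has the same value for all $\mu\in\Lambda$.*

*Proof.* Let $\mu_1,\mu_2\in\Lambda$, $q=p(\mu_1)-p(\mu_2)$ and $z=Sh$. It suffices to prove $qz=0$ a.e. By (2.2), $qh=0$ a.e., and $z=0$ on $T=\operatorname{supp}\mu_1\cup\operatorname{supp}\mu_2$.

Let $V$ be a component of $\Omega\setminus T$ on which $q\not\equiv0$. There $A^*q+d_y(x,\bar y)q=0$. Interior regularity and unique continuation give $q\ne0$ a.e. in $V$, so $h=0$ a.e. in $V$. Since $z$ is continuous and vanishes on $\partial V\cap\Omega$, the function $\varphi_t=1_V\operatorname{sign}(z)(|z|-t)_+$ lies in $H^1(\Omega)$ for $t>0$. The coercive bilinear form $\mathfrak a$ of the linearized equation satisfies

$$\mathfrak a(\varphi_t,\varphi_t)\le\mathfrak a(z,\varphi_t)=(h,\varphi_t)=0.$$

Hence $z=0$ in $V$. ∎

## 3 Analysis of problem (P$_n$)

### 3.1 Stationary points

We call $(u_n,v_n)\in U_{ad}\times L^2(\Omega)$ *stationary* if there is $\mu_n\in L^2(\Omega)$ such that, with $w_n=u_n+b_nv_n$, $y_n=G(w_n)$ and $p_n=G'(w_n)^*(y_n-y_d-\mu_n)$,

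$$(p_n+\nu u_n,u-u_n)\ge0\qquad\forall u\in U_{ad},\tag{3.1}$$

$$v_n=a_n\mu_n-b_np_n,\tag{3.2}$$

$$\mu_n\ge0,\qquad y_n+a_nv_n\ge y_c,\qquad(\mu_n,y_n+a_nv_n-y_c)=0.\tag{3.3}$$

Since $(G'(w)h,h)\ge0$, the derivative $a_n+b_nG'(w)$ of the mixed constraint with respect to $v$ is an isomorphism of $L^2(\Omega)$. The multiplier rule of [16] therefore shows that local solutions of (P$_n$) are stationary.

An *approximating sequence* is a sequence of stationary points, defined for large $n$, with $u_n\to\bar u$ and $b_nv_n\to0$ in $L^2(\Omega)$.

**Lemma 3.1** *There is an approximating sequence consisting of local solutions.*

*Proof.* We localize as in [4]. Let $\bar u$ be the only minimizer of (P) with $\|u-\bar u\|\le r$. Add this constraint to (P$_n$) and let $(u_n,v_n)$ be a global solution. As $(\bar u,0)$ is feasible, $J(y_n,u_n)+\frac12\|v_n\|^2\le f(\bar u)$.

Thus $a_nv_n$ and $b_nv_n$ tend to zero, and each weak cluster point of $(u_n)$ is feasible for (P) with value at most $f(\bar u)$. It follows that $u_n\rightharpoonup\bar u$ and $\limsup\|u_n\|\le\|\bar u\|$. So $u_n\to\bar u$, and the added constraint is eventually inactive. ∎

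For the rest of this section we fix an arbitrary approximating sequence. The next lemma is essentially contained in [12, Section 4.1]. A proof for stationary points is given in the appendix.

**Lemma 3.2** *The sequence $(\mu_n)$ is bounded in $L^1(\Omega)$. If a subsequence converges to $\mu$, then $\mu\in\Lambda$ and $p_n\to p(\mu)$ in $L^2(\Omega)$ along it.*

### 3.2 Error estimate

We begin with the constraint violation $t_n=\|(y_c-y_n)_+\|_\infty$, which tends to zero.

**Lemma 3.3** *For $x,x'\in\bar\Omega$ and large $n$,*

$$|(y_c-y_n)(x)-(y_c-y_n)(x')|\le C|x-x'|+Cb_n\|v_n\|\,|x-x'|^{1/2}.\tag{3.4}$$

*With $\|v\|_{(n)}:=\sup_x\|v\|_{L^2(\Omega\cap(x+B_{\kappa_n^2}))}$, we have*

$$t_n\le C\kappa_n\big(\kappa_n+b_n\|v_n\|+\|v_n\|_{(n)}\big).\tag{3.5}$$

*Proof.* For (3.4), apply Theorem 2.1 to $G(u_n)$ and to $G(w_n)-G(u_n)$. Then average $y_c-y_n\le a_nv_n$ over $\Omega\cap(x+B_{\kappa_n^2})$. This set has measure at least $\kappa_n^{2N}/C$, and $a_n\kappa_n^{-N}=\kappa_n$. Together with (3.4), this gives (3.5). ∎

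**Lemma 3.4** *For each $\mu\in\Lambda$ there are $\alpha_0,C>0$ such that, for large $n$,*

$$\alpha_0\|u_n-\bar u\|^2+(\mu_n,g)+(v_n,v_n+b_np(\mu))\le\langle\mu,(y_c-y_n)_+\rangle+C\big(t_n^2+\|b_nv_n\|^2\big).\tag{3.6}$$

*Proof.* Write $e_n=u_n-\bar u$ and $p=p(\mu)$. We expand $F_\mu(w_n)$ about $\bar u$ and $F_{\mu_n}(\bar u)$ about $w_n$, and add the results. As $(\mu_n)$ is bounded in $L^1(\Omega)$, this gives

$$\langle\mu_n-\mu,y_n-\bar y\rangle=(p-p_n,e_n+b_nv_n)+q_n,$$

where $q_n=\frac12(Q_\mu+Q_{\mu_n})(w_n-\bar u)+o(\|w_n-\bar u\|^2)$. By complementarity, the left side equals $-(a_n\mu_n,v_n)-(\mu_n,g)-\langle\mu,y_n-y_c\rangle$. By (3.1), $(p-p_n,e_n)\ge\nu\|e_n\|^2+(p+\nu\bar u,e_n)$. Using (3.2), we find

$$H_n+\nu\|e_n\|^2+q_n+(\mu_n,g)+(v_n,v_n+b_np)\le\langle\mu,(y_c-y_n)_+\rangle,$$

where $H_n=(p+\nu\bar u,e_n)+\langle\mu,(y_n-y_c)_+\rangle\ge0$.

If the lemma were false, there would therefore be indices $n=n_j\to\infty$ with

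$$H_n+\nu\|e_n\|^2+q_n+j\big(t_n^2+\|b_nv_n\|^2\big)<j^{-1}\|e_n\|^2.\tag{3.7}$$

Since $|q_n|\le C(\|e_n\|^2+\|b_nv_n\|^2)$, this forces $e_n\neq0$ for large $j$, and

$$t_n+\|b_nv_n\|=o(\|e_n\|),\qquad H_n=O(\|e_n\|^2).$$

Pass to a subsequence along which $e_n/\|e_n\|\rightharpoonup h$ and $\mu_n$ converges to an element of $\Lambda$. Then $(y_n-\bar y)/\|e_n\|\to Sh$ uniformly. The bound on $t_n$ gives $Sh\ge0$ on $\{g=0\}$. The bound on $H_n$ and (2.1) give $f'(\bar u)h=0$. The sign conditions on $h$ are preserved under weak limits, so $h\in\mathcal C$.

By Lemma 2.3, $q_n/\|e_n\|^2\to Q_{\bar\mu}(h)$, and (3.7) yields $\nu+Q_{\bar\mu}(h)\le0$. Hence $h\ne0$. As $\|h\|\le1$, this contradicts (2.3). ∎

**Theorem 3.5** *Let Assumptions 1.1 and 2.2 hold. For every parameter rule and every approximating sequence there are a constant $C$ and a null sequence $(\omega_n)$ such that, for large $n$,*

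$$\|u_n-\bar u\|+\|y_n-\bar y\|_\infty+\|v_n+b_np^\dagger\|\le C(\kappa_n+\omega_nb_n).$$

*Proof.* Set

$$\omega_n=\kappa_n+b_n+\|p^\dagger\|_{(n)}+\max\{0,(p^\dagger,p^\dagger-p_n)\}^{1/2}.$$

This is a null sequence by absolute continuity of the integral, Lemma 3.2 and (2.5). Put $r_n=\kappa_n+\omega_nb_n$ and

$$\tilde v_n=v_n+b_np^\dagger=a_n\mu_n+b_n(p^\dagger-p_n).$$

The function $p^\dagger\le S^*(\bar y-y_d)$ is bounded from above, so $(p^\dagger,\mu_n)\le C$. Since $a_nb_n\le r_n^2$ for large $n$,

$$(v_n,\tilde v_n)=\|\tilde v_n\|^2-a_nb_n(p^\dagger,\mu_n)-b_n^2(p^\dagger,p^\dagger-p_n)\ge\|\tilde v_n\|^2-Cr_n^2 .$$

Moreover, $\|b_nv_n\|\le b_n\|\tilde v_n\|+Cr_n$, and (3.5) gives $t_n\le Cr_n(r_n+\|\tilde v_n\|)$. We insert these bounds in (3.6) with $\mu=\mu^\dagger$ and use $t_n^2\le t_n$:

$$\alpha_0\|u_n-\bar u\|^2+\|\tilde v_n\|^2\le Cr_n^2+Cr_n\|\tilde v_n\|+Cb_n^2\|\tilde v_n\|^2 .$$

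Young's inequality gives $\|u_n-\bar u\|+\|\tilde v_n\|\le Cr_n$. The bound for the states follows from Theorem 2.1. ∎

### 3.3 Dual variables and second order conditions

The Hessian of the Lagrangian of (P$_n$) at $(u_n,v_n,\mu_n)$ is

$$\mathcal H_n(h,k)=\nu\|h\|^2+\|k\|^2+\int_\Omega\big(1-p_nd_{yy}(x,y_n)\big)\big(G'(w_n)(h+b_nk)\big)^2dx .$$

**Theorem 3.6** *Let Assumptions 1.1 and 2.2 hold and let $b_n/\kappa_n\to\infty$. For every approximating sequence, $\mu_n$ converges weakly-$*$ to $\mu^\dagger$ and $p_n\to p^\dagger$ in $L^2(\Omega)$. If in addition (2.4) holds for $\mu=\mu^\dagger$, then for large $n$*

$$\mathcal H_n(h,k)\ge\tfrac12\min\{\alpha,1\}\,(\|h\|^2+\|k\|^2)\qquad\forall h,k\in L^2(\Omega).$$

*Proof.* By Theorem 3.5 and Lemma 3.2,

$$p_n-p^\dagger=(a_n/b_n)\mu_n-\tilde v_n/b_n\to0\quad\text{in }L^1(\Omega).$$

So each cluster point $\mu$ of $(\mu_n)$ satisfies $p(\mu)=p^\dagger$ and equals $\mu^\dagger$. Lemma 3.2 gives both convergence statements. Consequently, $\mathcal H_n$ converges to $\nu\|h\|^2+\|k\|^2+Q_{\mu^\dagger}(h)$ uniformly on the unit ball of $L^2(\Omega)^2$. ∎

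## 4 Lower bounds

### 4.1 A family of model problems

Let $\Omega=B_3$, $A=-\Delta$, $d(x,y)=y$ and $\nu=1$. Then $G=S$ is linear and self-adjoint, has norm one on $L^2(\Omega)$, and satisfies $S1=1$. We write $S\mu$ for $S^*\mu$ and identify radial functions with their profiles.

The function $\Phi=S\delta_0$ is radial, positive and unbounded at the origin. Integrating its equation over $\Omega\setminus B_r$ shows that $\Phi'(r)<0$ for $0<r<3$. Given $c\ge0$ and a Lipschitz function $g\ge0$ with $g(0)=0$, we define

$$\begin{gathered}u_a=-c,\qquad u_b=\Phi(2)-c,\qquad\bar u=\min\{\Phi,\Phi(2)\}-c,\\ \bar y=S\bar u,\qquad y_d=\bar y-c,\qquad y_c=\bar y-g.\end{gathered}\tag{4.1}$$

Then $p(\mu)=c-S\mu$. The upper control bound is active on $B_2$, and neither bound is active on $O=B_3\setminus\bar B_2$. For a measure $\lambda\ge0$ put

$$D(\lambda)=\|S\lambda-\Phi\|_{L^2(O)},\qquad R(\lambda)^2=D(\lambda)^2+\|(\Phi(2)-S\lambda)_+\|^2_{L^2(B_2)} .$$

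With this notation,

$$\Lambda=\{\mu\ge0:\ \langle\mu,g\rangle=0,\ R(\mu)=0\}.$$

In particular $\delta_0\in\Lambda$, so $\bar u$ is the unique solution of (P). Condition (2.4) holds with $\alpha=1$. The Slater condition holds with $\hat u=u_b$, since $S(u_b-\bar u)>0$ in $\bar\Omega$ by the strong maximum principle and Hopf's lemma. Thus Assumptions 1.1 and 2.2 are satisfied. By strict convexity, (P$_n$) has exactly one stationary point. These points form an approximating sequence by Lemma 3.1.

Let $I$ be the radial solution of $\Delta I=I$ in $\mathbb R^N$ with $I(0)=1$. It is strictly increasing. Let $\sigma_r$ be the uniform measure on $\Sigma_r$ of mass $1/I(r)$. The mean value property states that $\langle\sigma_r,z\rangle=z(0)$ whenever $\Delta z=z$ near $\bar B_r$. Hence

$$S\sigma_r=\Phi\ \text{ outside }B_r,\qquad S\sigma_r=\Phi(r)I/I(r)<\Phi\ \text{ in }B_r.\tag{4.2}$$

We fix $\rho\in(0,1)$ with $\Phi(\rho)/I(\rho)>\Phi(2)$. Then $R(\sigma_r)=0$ for $r\le\rho$. The function

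$$k_r=1_{B_r}\Big/\int_{B_r}I\,dx$$

is an average of the measures $\sigma_t$ with $t<r$. For $r\le\rho$ we therefore have

$$R(k_r)=0,\qquad\|Sk_r\|<\|\Phi\|,\qquad 1/I(r)\le\|k_r\|_{L^1}\le1,\qquad\|k_r\|\le Cr^{-N/2}.$$

**Lemma 4.1** *Let $\lambda\ge0$ be supported in $\bar B_\rho$ with $D(\lambda)=0$.*

1. *We have $\langle\lambda,z\rangle=z(0)$ for every solution of $\Delta z=z$ in $\mathbb R^N$.*
2. *If $\operatorname{supp}\lambda$ has one-dimensional Hausdorff measure zero, then $\lambda=\delta_0$.*
3. *Let $0<r\le\rho$ and $\operatorname{supp}\lambda\subset Z\cup\Sigma_r$, where $Z$ is finite and $Z\cap\bar B_r=\{0\}$. Then $\lambda=\lambda_r^s:=s\delta_0+(1-s)\sigma_r$ for some $s\in[0,1]$.*

*Proof.* Choose $\zeta\in C_c^\infty(\Omega)$ equal to one on $B_2$. Then $\zeta z=Sh$ with $h=0$ in $B_2$, so $\langle\lambda-\delta_0,z\rangle=(S\lambda-\Phi,h)=0$. This proves the first claim.

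The function $S\lambda-\Phi$ is analytic away from $\{0\}\cup\operatorname{supp}\lambda$. In the second case this set is null and does not disconnect $\Omega$. Hence $S\lambda=\Phi$ a.e. and $\lambda=\delta_0$.

In the third case, the same argument shows that $\lambda$ vanishes outside $\bar B_r$. With $s=\lambda(\{0\})$, the measure $\lambda-\lambda_r^s$ is carried by $\Sigma_r$ and annihilates all entire solutions of $\Delta z=z$. Their traces on $\Sigma_r$ include all spherical harmonics, so this measure is zero. ∎

**Lemma 4.2** *For every nonnegative $\lambda\in L^2(\Omega)$,*

$$\|u_n-\bar u\|^2+\|v_n\|^2+2(\mu_n,g)\le R(\lambda)^2+\|a_n\lambda-b_np(\lambda)\|^2+2(\lambda,g).\tag{4.3}$$

*For fixed $n$, the functions $u_n,v_n,\mu_n,p_n\in L^2(\Omega)$ depend continuously on $g$ with respect to the maximum norm.*

*Proof.* Put $e=u_n-\bar u$ and $z=y_n-\bar y=S(e+b_nv_n)$. By (3.3),

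$$(p(\lambda)-p_n,e+b_nv_n)=(\mu_n-\lambda,z)-\|z\|^2\le(\lambda-\mu_n,g+a_nv_n).$$

Since $e\le0$ on $B_2$, (3.1) gives

$$(p(\lambda)-p_n,e)\ge\|e\|^2+(p(\lambda)+\bar u,e)\ge\|e\|^2-R(\lambda)\|e\|.$$

Combining these with (3.2), we obtain

$$\|e\|^2+\|v_n\|^2+(\mu_n,g)\le R(\lambda)\|e\|+(a_n\lambda-b_np(\lambda),v_n)+(\lambda,g).$$

Young's inequality yields (4.3).

Let primes mark the quantities belonging to a second function $g'$. The same computation, applied to the two optimality systems, gives

$$\|u_n-u_n'\|^2+\|y_n-y_n'\|^2+\|v_n-v_n'\|^2\le(\mu_n-\mu_n',g'-g).$$

By (3.2), $(a_n+b_nS)(\mu_n-\mu_n')=v_n-v_n'+b_nS(y_n-y_n')$. Hence $a_n\|\mu_n-\mu_n'\|\le\|v_n-v_n'\|+b_n\|y_n-y_n'\|$, and the dependence on $g$ is Lipschitz. ∎

### 4.2 Divergence of the dual variables and loss of coercivity

We describe the limits of $(\mu_n)$ when $g$ is flat at the origin and when it is steep there.

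**Lemma 4.3** *Let $g=0$ on $B_r$ for some $0<r\le\rho$. Then every cluster point $\mu$ of $(\mu_n)$ belongs to $L^2(\Omega)$ or satisfies $\|p(\mu)\|\le\|p(k_r)\|$.*

*Proof.* By (4.3), $\|v_n\|\le a_n\|k_r\|+b_n\|p(k_r)\|$. Consider a subsequence converging to $\mu$. If $b_n/a_n$ is bounded along it, then $\mu_n=(v_n+b_np_n)/a_n$ is bounded in $L^2(\Omega)$. Otherwise we may assume $a_n/b_n\to0$. Then $v_n/b_n\to-p(\mu)$ in $L^1(\Omega)$, and Fatou's lemma gives the inequality. ∎

If $b_n/\kappa_n$ does not tend to infinity, there are $M>0$ and an infinite set $\mathcal N\subset\mathbb N$ with

$$b_n\le M\kappa_n\qquad\forall n\in\mathcal N.\tag{4.4}$$

In the next lemma we also admit nonlinear $d$. We require $d(x,\bar y)=\bar y$ and $d_y(x,\bar y)=1$, and that Assumptions 1.1 and 2.2 remain valid. Then $\bar y$, $S$, $p(\cdot)$ and $\Lambda$ are unchanged.

**Lemma 4.4** *Assume (4.4) and let $\eta>0$. There is $L>0$, depending only on $N,\rho,c,M,\eta$, with the following property. Suppose that $g$ vanishes exactly on $\{0\}\cup\Sigma_\rho$ and equals $L|x|$ near the origin. Then, for every approximating sequence, all cluster points of $(\mu_n)_{n\in\mathcal N}$ have the form $\lambda_\rho^s$ with $s\le\eta$.*

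*Proof.* The cluster points have the form $\lambda^s_\rho$ by Lemmas 3.2 and 4.1. Let $n\in\mathcal N$. Theorem 3.5 and (3.5) give $\|v_n\|=O(\kappa_n)$ and $t_n=O(\kappa_n^2)$.

We average $(y_c-y_n)_+\le a_n|v_n|$ over the shell $\rho-a_n<|x|<\rho$ and use (3.4) along rays. Since $a_n=\kappa_n^{N+1}$, this yields

$$\langle\sigma_\rho,(y_c-y_n)_+\rangle\le C\big(a_n+a_n^{1/2}\|v_n\|\big)=o(\kappa_n^2).$$

Now (3.6) with $\mu=\sigma_\rho$ and Young's inequality give

$$\|v_n\|^2+2(\mu_n,g)\le(C_0^2+o(1))\kappa_n^2,\qquad C_0:=M\|p(\sigma_\rho)\|.$$

Let $g=L|x|$ on $B_{r_0}$, fix $\tau>0$, and put $B=B_{\tau\kappa_n^2}$. By (3.2),

$$\int_{B_{r_0}}\mu_n\,dx\le\frac{|B|^{1/2}}{a_n}\big(\|v_n\|+b_n\|p_n\|_{L^2(B)}\big)+\frac{(\mu_n,g)}{L\tau\kappa_n^2}.$$

The sequence $(p_n)$ is relatively compact in $L^2(\Omega)$, so $\|p_n\|_{L^2(B)}\to0$. Therefore

$$s\le|B_1|^{1/2}\tau^{N/2}C_0+\frac{C_0^2}{2L\tau}.$$

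We choose first $\tau$ and then $L$ so that the right side is at most $\eta$. ∎

**Theorem 4.5** *Suppose that $b_n/\kappa_n$ does not tend to infinity. Then there is a linear-quadratic problem (4.1), with contact set $\{0\}\cup\Sigma_\rho$, for which neither $\int_\Omega\mu_n\,dx$ nor $\int_\Omega p_n\,dx$ converges.*

*Proof.* Put

$$\theta_0=1/I(\rho),\qquad\theta_1=1/I(\rho/2),\qquad\eta=(\theta_1-\theta_0)/5,\qquad c=\|\Phi\|^2/(2\eta).$$

Take $L$ from Lemma 4.4 and let $g_0=L\operatorname{dist}(\cdot,\{0\}\cup\Sigma_\rho)$. The set

$$X=\{g:\ \operatorname{Lip}g\le2L,\ \ 0\le g\le g_0,\ \ g=g_0\text{ outside }B_{\rho/2}\}$$

is complete in the maximum norm. By Lemma 4.2, $m_n(g)=\int_\Omega\mu_n\,dx$ is continuous on $X$.

The functions $\max\{g,\min\{g_0,\tau\}\}$ with $g\in X$ and $\tau>0$ form a dense subset of $X$. Lemma 4.4 applies to each of them and gives $\liminf m_n\le\theta_0+\eta$.

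The functions $\min\{g,2L(|x|-r)_+\}$ with $g\in X$ and $0<r\le\rho/4$ also form a dense subset of $X$, since they differ from $g$ only in $B_{2r}$. For one of them, let $\mu$ be a cluster point of $(\mu_n)$. We consider the two alternatives of Lemma 4.3.

If $\mu\in L^2(\Omega)$, it does not charge $\Sigma_\rho$ and is carried by $\bar B_{\rho/2}$. Then $\langle\mu,I\rangle=1$ implies $\mu(\bar\Omega)\ge\theta_1$. Otherwise $\|c-S\mu\|^2\le\|c-Sk_r\|^2$. Expanding both sides and using $S1=1$, we obtain

$$\mu(\bar\Omega)\ge\|k_r\|_{L^1}-\|\Phi\|^2/(2c)\ge\theta_1-\eta.$$

Thus $\liminf m_n\ge\theta_1-\eta$ on the second dense set.

It follows that, for every $j$, the open sets

$$\bigcup_{n\ge j}\{g:m_n(g)<\theta_0+2\eta\}\qquad\text{and}\qquad\bigcup_{n\ge j}\{g:m_n(g)>\theta_1-2\eta\}$$

are dense in $X$. So is the open set of those $g$ that are positive on $\{1/j\le|x|\le\rho/2\}$. By Baire's theorem some $g$ lies in all these sets. Its zero set is $\{0\}\cup\Sigma_\rho$, and $\limsup m_n-\liminf m_n\ge\eta$. Finally, $\int_\Omega p_n\,dx=\int_\Omega(y_n-y_d)\,dx-m_n$, where $y_n\to\bar y$. ∎

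The second conclusion of Theorem 3.6 fails for the same rules.

**Theorem 4.6** *Suppose that $b_n/\kappa_n$ does not tend to infinity. Then there is a problem satisfying Assumptions 1.1 and 2.2, and (2.4) at $\mu^\dagger$, such that for every approximating sequence $\mathcal H_n$ is indefinite for infinitely many $n$.*

*Proof.* By (4.2) we can choose $c\ge4\Phi(\rho)$ so large that $(c-\Phi,\Phi-S\sigma_\rho)\ge0$. Take $L$ from Lemma 4.4 for $\eta=1/2$, and let $g=L\operatorname{dist}(\cdot,\{0\}\cup\Sigma_\rho)$. Then $\Lambda=\{\lambda_\rho^s:0\le s\le1\}$, and $\mu^\dagger=\delta_0$ by (2.5).

On the shell $W=\{c<\Phi<3c/2\}$ we have $p^\dagger<0$, whereas

$$p(\lambda^s_\rho)\ge c-\tfrac12\Phi-\tfrac12\Phi(\rho)\ge c/8\qquad\text{for }s\le1/2.$$

Fix $\Theta>16|\Omega|/(c|W|)$ and replace $d$ by

$$d(x,y)=y+1_W(x)\,\frac{1-\cos\big(2\Theta(y-\bar y(x))\big)}{4\Theta}.$$

Then $d_y\ge1/2$, $d(x,\bar y)=\bar y$ and $d_y(x,\bar y)=1$. Moreover,

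$$Q_\mu(h)=\|Sh\|^2-\Theta\int_Wp(\mu)(Sh)^2dx.$$

Hence (2.4) holds at $\mu^\dagger$ with $\alpha=1$, and both assumptions are satisfied. Lemmas 3.2 and 4.4 give

$$\limsup_{n\in\mathcal N}\mathcal H_n(1,0)\le2|\Omega|-\Theta c|W|/8<0,$$

while $\mathcal H_n(0,1)\to|\Omega|$. ∎

Theorem 4.6 concerns coercivity on the whole space, which is the conclusion of [12, Theorem 4.5]. It makes no claim about non-uniqueness of local solutions.

### 4.3 Sharpness of the error estimate

We return to $d(x,y)=y$ and take $c=0$. Let $\mathcal K$ be the set of compact subsets of $\bar B_{\rho/2}$ that contain the origin. It is complete in the Hausdorff metric, and its finite members are dense. To $K\in\mathcal K$ we assign the problem (4.1) with $g=\operatorname{dist}(\cdot,K)$, and we write $u_n(K)$ and $p_n(K)$ where needed. The optimal control $\bar u$ is the same for all $K$.

Two lemmas relate the control error to $D$. Let $P$ be the pointwise projection onto $[u_a,u_b]=[0,\Phi(2)]$. The first lemma is proved in the appendix.

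**Lemma 4.7** *Let $(\lambda_n)$ be a bounded sequence of nonnegative measures supported in $\bar B_{2\rho/3}$, and suppose that $E_n:=\|P(S\lambda_n)-\bar u\|_{L^2(O)}\to0$. Then, for large $n$,*

$$D(\lambda_n)\le2E_n,\qquad R(\lambda_n)\le2D(\lambda_n).$$

Since $E_n\le D(\lambda_n)$, the hypothesis on $E_n$ holds whenever $D(\lambda_n)\to0$.

**Lemma 4.8** *Let $K_n\in\mathcal K$ be arbitrary, and consider the solution of* (P$_n$) *for $g_n=\operatorname{dist}(\cdot,K_n)$. Let $\tilde\mu_n$ be the image of $\mu_n\,dx$ under a Borel nearest point map $\pi_n:\bar\Omega\to K_n$. Then $(\mu_n)$ is bounded in $L^1(\Omega)$, the measures $\mu_n-\tilde\mu_n$ tend to zero, and for large $n$*

$$\|u_n-\bar u\|^2+\|v_n\|^2+(\mu_n,g_n)\le C(\kappa_n^2+b_n^2),\tag{4.5}$$

$$D(\tilde\mu_n)\le C\big(\|u_n-\bar u\|+\kappa_n^2+b_n^2\big).\tag{4.6}$$

*Proof.* Estimate (4.5) is (4.3) with $\lambda=k_{\kappa_n^2}$. The $L^1$-bound follows from (A.1) in the appendix, because the Slater constant does not depend on $g$. Since $\int|x-\pi_n(x)|\mu_n\,dx=(\mu_n,g_n)\to0$, the measures $\mu_n-\tilde\mu_n$ tend to zero.

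The map $x\mapsto S\delta_x\in L^2(O)$ is bounded on $\bar\Omega$ and smooth on $B_2$. Hence

$$\|S\delta_x-S\delta_{x'}\|_{L^2(O)}\le C|x-x'|\qquad(x\in\bar\Omega,\ x'\in\bar B_\rho),\tag{4.7}$$

and so $\|S\mu_n-S\tilde\mu_n\|_{L^2(O)}\le C(\mu_n,g_n)$. By (3.1), $u_n=P(S\mu_n-S(y_n-\bar y))$. It follows that

$$\|P(S\tilde\mu_n)-\bar u\|_{L^2(O)}\le2\|u_n-\bar u\|+b_n\|v_n\|+C(\mu_n,g_n).$$

Now (4.5) and Lemma 4.7 give (4.6). ∎

**Proposition 4.9** *Let any parameter rule and a nonempty open set $\mathcal U\subset\mathcal K$ be given. Then*

$$\epsilon_n:=\sup_{K\in\mathcal U}\|u_n(K)-\bar u\|$$

*is not $o(\kappa_n+b_n)$.*

*Proof.* Suppose that it is. Choose a finite $Z\in\mathcal U$. Choose $0<r<\rho/2$ so small that $Z\cap\bar B_r=\{0\}$ and that every compact $K$ with $Z\subset K\subset Z\cup\bar B_r$ lies in $\mathcal U$. After passing to a subsequence, one of the following cases occurs.

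*Case 1: $b_n/\kappa_n\to\infty$.* We add a spherical cap to $Z$, of such a size that one third of the point mass leaves the origin. The sets

$$K^t=Z\cup\{x\in\Sigma_r:x_1\le t\},\qquad-r\le t\le r,$$

form a continuous path in $\mathcal U$. Let $\chi\in C_c(B_r)$ with $\chi(0)=1$.

For $t=-r$, Lemma 4.1 gives $\Lambda=\{\delta_0\}$, so $(\mu_n,\chi)\to1$. For $t=r$, it gives $\Lambda=\{\lambda_r^s:0\le s\le1\}$. By (4.2),

$$s\mapsto\|S\lambda_r^s\|\quad\text{is strictly increasing on }[0,1].\tag{4.8}$$

Thus $\mu^\dagger=\sigma_r$, and $(\mu_n,\chi)\to0$ by Theorem 3.6. By Lemma 4.2 and the intermediate value theorem, for each large $n$ there is a set $K_n$ on the path with $(\mu_n,\chi)=2/3$.

We apply Lemma 4.8 to these sets. By (4.6), $D(\tilde\mu_n)=o(b_n)$. Lemma 4.1 then shows that $\tilde\mu_n$ and $\mu_n$ converge to $\lambda_r^{2/3}$. In particular, $\tilde\mu_n(\{0\})=\langle\tilde\mu_n,\chi\rangle\to2/3$. We can therefore double the displaced mass: the function

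$$\lambda_n=(2\tilde\mu_n-\delta_0)*k_{\kappa_n^2}$$

is nonnegative for large $n$ and converges to $\lambda_r^{1/3}$.

By the mean value property, this convolution does not change the potential on $O$. Hence $D(\lambda_n)=2D(\tilde\mu_n)$, and $R(\lambda_n)=o(b_n)$ by Lemma 4.7. Moreover, $a_n\|\lambda_n\|=O(\kappa_n)$ and $(\lambda_n,g_n)=O(\kappa_n^2)$. Inequality (4.3) now gives

$$\limsup\|v_n\|/b_n\le\|S\lambda_r^{1/3}\|.$$

On the other hand, $v_n/b_n=(a_n/b_n)\mu_n-p_n\to S\lambda_r^{2/3}$ in $L^1(\Omega)$. By Fatou's lemma, $\|S\lambda_r^{2/3}\|\le\|S\lambda_r^{1/3}\|$. This contradicts (4.8).

*Case 2: $b_n=O(\kappa_n)$.* We add one point close to the origin. Put $\ell_n=(\kappa_n(\epsilon_n+\kappa_n^2))^{1/2}$, so that

$$\epsilon_n+\kappa_n^2=o(\ell_n),\qquad\ell_n=o(\kappa_n).$$

Let $x_n=(\ell_n,0,\dots,0)$ and $K_n=Z\cup\{x_n\}$. By (4.6), $D(\tilde\mu_n)=o(\ell_n)$.

The quotients $\Psi_n=(S\delta_{x_n}-S\delta_0)/\ell_n$ converge in $L^2(O)$ to the dipole potential $\Psi=\partial_{x_1}S\delta_x|_{x=0}$. The functions $\Psi$ and $S\delta_x$, $x\in Z$, are linearly independent on $O$. Indeed, a linear relation extends analytically to $\Omega\setminus Z$, where the singularities force all coefficients to vanish. Consequently, all coefficients in

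$$S\tilde\mu_n-\Phi=\big(\tilde\mu_n(\{0,x_n\})-1\big)S\delta_0+\sum_{x\in Z\setminus\{0\}}\tilde\mu_n(\{x\})S\delta_x+\ell_n\tilde\mu_n(\{x_n\})\Psi_n$$

are $o(\ell_n)$. Thus $\tilde\mu_n(\{0\})\to1$, the measures $\mu_n$ converge to $\delta_0$, and $p_n\to-\Phi$ in $L^2(\Omega)$.

Let $B=B_{\ell_n/2}$. On $B$ we have $\pi_n=0$ and $g_n=|x|$. On $\pi_n^{-1}(0)\setminus B$ we have $g_n\ge\ell_n/2$. By (4.5), it follows that $m_n:=\int_B\mu_n\,dx\to1$. We split this mass between the two points by setting

$$\lambda_n=\frac1{2m_n}\big(1_B\mu_n+(1_B\mu_n)(\cdot-x_n)\big).$$

This is a probability density supported in $B_{2\ell_n}$. So $S\lambda_n\to\Phi$ in $L^2(\Omega)$, and $R(\lambda_n)=O(\ell_n)=o(\kappa_n)$ by (4.7) and Lemma 4.7. The two summands are carried by disjoint balls, and therefore

$$\|\lambda_n\|^2\le\frac{\|\mu_n\|^2}{2m_n^2},\qquad(\lambda_n,g_n)\le\frac{(\mu_n,g_n)}{m_n}.\tag{4.9}$$

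The functions $a_n\mu_n/\kappa_n$ and $a_n\lambda_n/\kappa_n$ are bounded in $L^2(\Omega)$ by (3.2), (4.5) and (4.9). They tend to zero in $L^1(\Omega)$, hence weakly in $L^2(\Omega)$. This gives

$$\begin{aligned}\|v_n\|^2&=a_n^2\|\mu_n\|^2+b_n^2\|\Phi\|^2+o(\kappa_n^2),\\ \|a_n\lambda_n-b_np(\lambda_n)\|^2&=a_n^2\|\lambda_n\|^2+b_n^2\|\Phi\|^2+o(\kappa_n^2).\end{aligned}$$

Inserting these relations and (4.9) in (4.3), we obtain $a_n^2\|\mu_n\|^2\le\frac12a_n^2\|\mu_n\|^2+o(\kappa_n^2)$. Hence $\kappa_n^N\|\mu_n\|\to0$. For every fixed $\tau>0$ we conclude that

$$m_n\le|B_{\tau\kappa_n^2}|^{1/2}\|\mu_n\|+\frac{(\mu_n,g_n)}{\tau\kappa_n^2}\le o(1)+\frac C\tau .$$

For large $\tau$ this contradicts $m_n\to1$. ∎

**Theorem 4.10** *Let any parameter rule and any positive null sequence $(\omega_n)$ be given. For all $K$ in a residual, and hence dense, subset of $\mathcal K$, the associated linear-quadratic problem has the unique multiplier $\delta_0$, and*

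$$\limsup_{n\to\infty}\frac{\|u_n-\bar u\|}{\omega_n(\kappa_n+b_n)}=\infty,\qquad\limsup_{n\to\infty}\frac{\|p_n-p(\delta_0)\|}{\omega_n}=\infty .$$

*Proof.* For $j\in\mathbb N$, the sets

$$\{K:\|u_n(K)-\bar u\|\le j\omega_n(\kappa_n+b_n)\ \forall n\},\qquad\{K:\|p_n(K)-p(\delta_0)\|\le j\omega_n\ \forall n\}$$

are closed by Lemma 4.2. The first has empty interior by Proposition 4.9. If $K$ contains a ball about the origin, then $\delta_0$ is not a cluster point of $(\mu_n)$, by Lemma 4.3 and $\|Sk_r\|<\|\Phi\|$. Such sets $K$ are dense, so the second set has empty interior as well.

The sets $K$ that can be covered by finitely many open balls with sum of radii below $1/j$ form an open dense subset of $\mathcal K$. If $K$ has this property for every $j$, then $\Lambda=\{\delta_0\}$ by Lemma 4.1. Baire's theorem completes the proof. ∎

Thus the term $\kappa_n$ in Theorem 3.5 cannot be replaced by a prescribed sequence of smaller order, as the rules with $b_n=O(\kappa_n)$ show. The null sequence in front of $b_n$ admits no general rate, and neither does the convergence of the adjoint states in Theorem 3.6.

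### 4.4 Characterization of the parameter rules

We can now state the main result. In it, "always" means for all data in dimension $N$ satisfying Assumption 1.1, every $\bar u$ satisfying Assumption 2.2, and every approximating sequence.

**Theorem 4.11** *Fix $N\in\{2,3\}$ and a parameter rule. The following are equivalent:*

- *(a) $b_n/\kappa_n\to\infty$.*
- *(b) The adjoint states $p_n$ always converge in $L^2(\Omega)$.*
- *(c) Condition (2.4) at $\mu^\dagger$ always implies that $\mathcal H_n$ is uniformly coercive for large $n$.*

*The following are also equivalent:*

- *(d) $b_n/\kappa_n$ is bounded.*
- *(e) The estimate $\|u_n-\bar u\|=O(\kappa_n)$ always holds.*

*In particular, no parameter rule satisfies both (b) and (e).*

*Proof.* Theorem 3.6 shows that (a) implies (b) and (c). The converse implications are Theorems 4.5 and 4.6. Theorem 3.5 shows that (d) implies (e). If (d) fails, choose a subsequence with $b_n/\kappa_n\to\infty$. Theorem 4.10, applied to this subsequence with $\omega_n=\kappa_n/(\kappa_n+b_n)$, shows that (e) fails. ∎

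**Remark 4.12** Guaranteed convergence of the dual variables thus costs an unbounded factor in the worst-case control error, but this factor may grow arbitrarily slowly. In the original parameters, choose

$$\phi_n=\tau_n\sqrt{\psi_n}\,\big(\xi_n/\sqrt{\psi_n}\big)^{1/(N+1)},\qquad\tau_n\to\infty,\quad\tau_n\kappa_n\to0 .$$

Then Theorem 3.6 applies, and the control error is $o(\tau_n\kappa_n)$. For this choice, the estimate of [12] gives only $O((\tau_n\kappa_n)^{1/(N+1)})$.

## Appendix

*Proof of Lemma 3.2.* Put $S_n=G'(w_n)$. Since $w_n\to\bar u$, we have $y_n+S_n(\hat u-w_n)\ge y_c+\gamma/2$ for large $n$. We multiply by $\mu_n$, insert $S_n^*\mu_n=S_n^*(y_n-y_d)-p_n$, and use (3.1)–(3.3):

$$\begin{aligned}\tfrac\gamma2\|\mu_n\|_{L^1}&\le-(a_n\mu_n,v_n)-(p_n,\hat u-u_n-b_nv_n)+(y_n-y_d,S_n(\hat u-w_n))\\&\le-\|v_n\|^2+\nu(u_n,\hat u-u_n)+(y_n-y_d,S_n(\hat u-w_n))\le C.\end{aligned}\tag{A.1}$$

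Let a subsequence of $(\mu_n)$ converge to $\mu\ge0$. As $S_n\to S$ in operator norm, Theorem 2.1 gives $p_n\to p(\mu)$ in $L^2(\Omega)$, and (3.1) passes to the limit. Finally,

$$(\mu_n,y_n-y_c)=-(v_n+b_np_n,v_n)\le\tfrac14b_n^2\|p_n\|^2\to0 .$$

Hence $\langle\mu,g\rangle=0$ and $\mu\in\Lambda$. ∎

*Proof of Lemma 4.7.* By elliptic regularity, $q_n=S\lambda_n-\Phi$ is bounded in $C^k(\bar\Omega\setminus B_\rho)$ for every $k$. A cluster point $\lambda$ of $(\lambda_n)$ satisfies $P(S\lambda)=\bar u$ on $O$. The bounds are inactive there, so $S\lambda=\Phi$ on $O$, and by analyticity on $\Omega\setminus B_\rho$. Hence $q_n\to0$ in $C^1(\bar\Omega\setminus B_\rho)$. The Gagliardo-Nirenberg inequality gives

$$\tau_n:=\|q_n\|_{L^\infty(O)}\le C\|q_n\|_{L^2(O)}^{3/4}\|q_n\|_{H^{2N}(O)}^{1/4}\le CD(\lambda_n)^{3/4}.$$

Choose $c_1>0$ such that $\Phi'\le-2c_1$ on $[\rho,2]$ and $\Phi(2)-\Phi(t)\ge c_1(t-2)$ on $[2,3]$. For large $n$, the radial derivative of $S\lambda_n$ is at most $-c_1$ on $B_2\setminus B_\rho$. Therefore

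$$\begin{aligned}(S\lambda_n-\Phi(2))_+&\le\big(\tau_n-c_1(|x|-2)\big)_+&&\text{on }O,\\(\Phi(2)-S\lambda_n)_+&\le\big(\tau_n-c_1(2-|x|)\big)_+&&\text{on }B_2\setminus B_\rho .\end{aligned}$$

On these sets, both right-hand sides have $L^2$-norm at most $C\tau_n^{3/2}\le CD(\lambda_n)^{9/8}$. In $B_\rho$, comparison of the supersolution $S\lambda_n$ with a multiple of $I$ gives, for large $n$,

$$S\lambda_n\ge I(\rho)^{-1}\min_{\Sigma_\rho}S\lambda_n>\Phi(2).$$

Since $S\lambda_n\ge0$, we have $P(S\lambda_n)=S\lambda_n-(S\lambda_n-\Phi(2))_+$. Altogether,

$$D(\lambda_n)\le E_n+CD(\lambda_n)^{9/8},\qquad R(\lambda_n)\le D(\lambda_n)+CD(\lambda_n)^{9/8}.$$

As $D(\lambda_n)\to0$, both claims follow. ∎
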